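# A Sharp Critical Distance for Monotonic Linear Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained network has the Monotonic Linear Interpolation (MLI) property if the loss never increases along the segment from its initial to its final weights. Lucas et al. (2021) observed that the property holds when the weights move little and tends to fail when they move far. We ask exactly how far they can move. For a two-layer linear network with one output, trained by gradient flow from an orthogonal initialization of scale $\sigma$, the answer is a universal constant. MLI holds on every dataset if the weights move at most $D_*\sigma$, where $D_*\approx 8.74$, and no larger constant works. The constant does not depend on the width, the dimension or the conditioning of the data. We also determine the worst-case barrier exactly at every larger distance. On ill-conditioned data, MLI can hold for both large and small initializations and fail in between. The resulting barriers can be arbitrarily high, need no large learning rate, and are absent on the path from an unrelated initialization.

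## 1 Introduction

The segment between a network's initial parameters $\theta_0$ and its converged parameters $\theta_T$ gives a one-dimensional view of the loss $\mathcal L$. Write $\theta_\alpha=(1-\alpha)\theta_0+\alpha\theta_T$. Goodfellow et al. (2014) noticed that $\mathcal L(\theta_\alpha)$ usually decreases on $[0,1]$, and Lucas et al. (2021) named this the *Monotonic Linear Interpolation (MLI) property*.

The experiments of Lucas et al. point to the distance $\|\theta_T-\theta_0\|$ as the quantity that controls MLI. Their theory covers two extremes: lazy training, where the distance tends to zero, and linear networks on whitened data with balanced, aligned weights. Vlaar and Frankle (2022) later found that a long distance is an unreliable predictor of failure. To our knowledge, no theorem relates MLI to a distance of fixed size.

We consider three questions for two-layer linear networks on arbitrary data. 1) How far can the weights move before MLI can fail? 2) When does it actually fail? 3) Does a barrier belong to the solution, or to the pair of initialization and solution?

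The first question has an exact answer, which lies well outside the lazy regime. At the critical distance, the norm of the output layer can have grown by a factor of $6.86$. The main difficulty is that the interpolation depends on the entire training trajectory. With non-whitened data, the hidden layer rotates during training, and the conservation laws do not determine this rotation. We bound its effect sharply without solving the dynamics.

Our contributions are the following.

- We find the critical distance, and the exact worst-case barrier as a function of distance.
- We bound the Gauss length by the square of the distance, with an optimal exponent.
- We give an explicit window of initialization scales in which gradient flow violates MLI. The worst barrier grows as the square root of the condition number.
- We show that unrelated initializations do not see these barriers.

## 2 Related Work

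**Monotonic linear interpolation.** The closest work is Lucas et al. (2021). They introduced $\Delta$-monotonicity and showed that a Gauss length below $\pi/2$ implies MLI for squared error. They proved MLI for networks whose width is large in terms of the data, and for the *tabula rasa* linear networks of Saxe et al. (2019). In their experiments, violations required large learning rates, and unrelated initializations behaved like the original one. Neither observation holds in general in the model studied here. Frankle (2020) observed long plateaus along the interpolation. Wang et al. (2023) explained these through the biases, and proved monotonicity on part of the path for a model with small initialization and orthogonal class means.

**Linear networks.** Hyperbolic coordinates for linear network training go back to Saxe et al. (2014). Exact solutions between the lazy and rich regimes are known for whitened inputs (Kunin et al., 2024; Dominé et al., 2024). For general inputs, Azulay et al. (2021) used a change of time to study the learned predictor, and we use a similar device. Zhang and Peyré (2026) use the fact that the flow acts by matrices preserving an indefinite quadratic form to prove exponential convergence; see also Tao (2026). Appendix A.1 rederives this known structure. These results concern the predictor or the Gram matrix of the weights. Interpolation also needs the inner products between final and initial weights, which are our subject.

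**Sign-change arguments.** Lemma 10 uses a single-crossing argument of the kind that is classical in total positivity (Karlin, 1968).

## 3 The Critical Distance

### 3.1 Setting

Let $f(\mathbf x;\theta)=a^\top W\mathbf x$, with $W\in\mathbb R^{m\times d}$, $a\in\mathbb R^m$ and $d\ge2$. The predictor is $\beta(\theta)=W^\top a$. We run gradient flow on
$$\mathcal L(\theta)=\tfrac1{2n}\|X^\top\beta(\theta)-y\|^2,$$
and $\theta_T$ denotes its limit. The data $X\in\mathbb R^{d\times n}$ and $y\in\mathbb R^n$ are arbitrary.

Let $\Sigma=XX^\top/n$ and $\|z\|_\Sigma^2=z^\top\Sigma z$. Let $\beta^*$ be the minimum-norm least-squares solution, which we assume is nonzero. We choose coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Direction $i$ is *active* if $\beta_i^*\neq0$, and then $\lambda_i>0$. Define
$$E(\alpha)=\mathcal L(\theta_\alpha)-\min\mathcal L=\tfrac12\|\beta(\theta_\alpha)-\beta^*\|_\Sigma^2,\qquad \nu_i=\frac{\lambda_i(\beta_i^*)^2}{\|\beta^*\|_\Sigma^2}.$$
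Following Lucas et al., we measure the barrier by
$$\Delta=\max_{0\le\alpha_1\le\alpha_2\le1}\big(E(\alpha_2)-E(\alpha_1)\big),$$
so that MLI means $\Delta=0$.

Write $Z=[W,a]\in\mathbb R^{m\times(d+1)}$. Unless stated otherwise, the initialization is *orthogonal of scale $\sigma$*:
$$Z_0^\top Z_0=\sigma^2I.$$
This is possible at every width $m\ge d+1$. It is also the large-width limit of Gaussian initialization (Proposition 7). The normalized distance is
$$D=\|\theta_T-\theta_0\|/\sigma .$$

### 3.2 Weight-space perspective

For $c\ge1$ and $s=\sqrt{c^2-1}$, define
$$K(c)=\frac{(1+1/c)^2+s\arctan s}{4},\qquad 
B(\kappa)=\begin{cases}0,&\kappa\le2,\\[2pt] \dfrac{(\kappa-2)^4}{16(\kappa-1)^2},&\kappa>2.\end{cases}$$
The equation $K(c)=2$ has a unique root $c_*\approx4.901$, with $s_*\approx4.798$. Put
$$D_*=2\sqrt{c_*(c_*-1)}\approx8.74 .$$

**Theorem 1 (Critical distance and worst-case barrier).** *Fix $d\ge2$, $m\ge d+1$ and an orthogonal initialization. For every $R>0$,*
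$$\sup_{\text{datasets with }D\le R}\ \frac{\Delta}{E(0)}=B\!\left(K\!\left(\frac{1+\sqrt{1+R^2}}2\right)\right).$$
*In particular, MLI holds for every dataset with $D\le R$ if and only if $R\le D_*$. As $R\to\infty$, the supremum is asymptotic to $(\pi R/64)^2$.*

The proof is in Appendix A. It also gives a criterion that can be checked before training. MLI holds whenever
$$\|\beta^*\|\le2c_*s_*\,\sigma^2\approx47.02\,\sigma^2, \tag{1}$$
and this constant is optimal too.

Linearizing the network does not by itself give any such constant. The weights may move mainly along directions that carry almost no loss, so a small linearization error in the other directions can dominate $E$. Proposition 9 shows that this happens for other initializations.

### 3.3 Function-space perspective

From now on, $s>0$ and $c=\sqrt{1+s^2}$ are determined by the data through
$$\|\beta^*\|=2\sigma^2cs .$$
Theorem 1 follows from a description of the interpolated predictor in each direction.

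**Theorem 2 (The interpolated predictor).** *We have $D^2\ge4c(c-1)$. Inactive coordinates of $\beta(\theta_\alpha)$ vanish, and each active coordinate satisfies*
$$\beta_i(\theta_\alpha)=\big(\alpha^2+\kappa_i\,\alpha(1-\alpha)\big)\,\beta_i^*, \tag{2}$$
*where*
$$\max\left\{\frac1{2c}+\frac1{2c^2},\ \ s\Big(\frac{3\pi}{32}-\frac{\|\Sigma\beta^*\|}{4\sigma^2\lambda_i}\Big)\right\}\ \le\ \kappa_i\ \le\ K(c). \tag{3}$$

Coordinate $i$ moves monotonically exactly when $0\le\kappa_i\le2$. For $\kappa_i>2$ it overshoots its target and comes back. Since $K(c)\sim\pi s/8$, the lower bound shows that overshoot is not confined to special datasets. For large $s$, every active direction with $\lambda_i\gg\|\Sigma\beta^*\|/\sigma^2$ has at least about three quarters of the worst-case coefficient.

**Proposition 3 (Extremal datasets).** *For every $c>1$ and $\nu\in(0,1]$, there is a sequence of datasets with this value of $c$ and two active directions, along which*
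$$\kappa_1\to K(c),\qquad\kappa_2\to1/c,\qquad\nu_1\to\nu,\qquad D^2\to4c(c-1).$$

The mechanism is as follows. A high-variance direction is fitted first, which tilts $a$ slightly towards the corresponding column of $W_0$. A low-variance direction is fitted later and forces $a$ to grow, which amplifies the tilt. The trained first layer compensates for this, but the interpolation also pairs $a_T$ with $W_0$, which does not. There is a physical analogue. Training composes Lorentz boosts, and boosts in different directions leave behind a rotation, known as the Thomas–Wigner rotation.

Lucas et al. also reported an empirical power law between the distance and the *Gauss length*, which is the total turning angle of the tangent to the output curve. Theorem 2 gives a bound of this form.

**Corollary 4 (Gauss length and distance).** *If $D<D_*$, the Gauss length of $\alpha\mapsto X^\top\beta(\theta_\alpha)$ is less than $\pi/2$ and at most $\frac34D^2$. The exponent $2$ cannot be increased.*

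## 4 Exploring & Explaining Failures of MLI

The proofs for this section are in Appendix B.

### 4.1 When does MLI fail?

We now fix the dataset and vary the initialization scale.

**Corollary 5 (A window of failure).**

1. *MLI holds for $\sigma^2\ge\|\beta^*\|/47$, and also for all sufficiently small $\sigma$.*
2. *Let $\lambda>0$ and $\nu=\sum_{i:\lambda_i\ge\lambda}\nu_i$. If*
$$\frac{6\|\Sigma\beta^*\|}{\lambda}\le\sigma^2\le\frac{\nu\|\beta^*\|}{1600},$$
*then MLI fails, and $E(1/2)>\dfrac{\nu\|\beta^*\|}{1600\,\sigma^2}\,E(0)$.*

For example, take $\lambda_i=i^{-2}$, $\beta_i^*=1$ and $\sigma^2=7$. Part 2 with $\lambda=1$ shows that $\Delta/E(0)$ grows at least as fast as a constant times $\sqrt d$ as $d\to\infty$.

Since $D\to\infty$ as $\sigma\to0$, the corollary is consistent with both Lucas et al. and Vlaar and Frankle. A short distance guarantees MLI, while a long distance does not rule it out. A high barrier also needs ill-conditioned data.

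**Corollary 6 (Conditioning).** *Let $\chi$ be the ratio of the largest to the smallest positive eigenvalue of $\Sigma$. At every scale $\sigma$, we have $\Delta\le\frac1{16}\sqrt\chi\,E(0)$. The order $\sqrt\chi$ is attained as $\chi\to\infty$.*

### 4.2 Do unrelated initializations see the barrier?

**Proposition 7 (Gaussian and unrelated initializations).** *Fix the dataset and $\sigma$. Let $Z_0$ have independent $\mathcal N(0,\sigma^2/m)$ entries, and let $m\to\infty$.*

1. *The curve $E$ converges uniformly, in probability, to the curve for an orthogonal initialization of scale $\sigma$. If (1) is strict, MLI holds with probability tending to one.*
2. *Along the segment from an independent copy of $\theta_0$ to the same $\theta_T$, the excess loss converges uniformly, in probability, to $\frac12(1-\alpha^2)^2\|\beta^*\|_\Sigma^2$.*

Inside the window of Corollary 5, a barrier therefore separates the solution from the initialization that produced it. From a fresh initialization, the barrier tends to zero.

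### 4.3 How persistent is the critical distance?

**Several outputs.** A universal critical distance still exists.

**Proposition 8.** *Let $f(\mathbf x)=A^\top W\mathbf x$ have any number of outputs, and suppose $[W_0,A_0]^\top[W_0,A_0]=\sigma^2I$. If $D\le1/2$, then MLI holds, whatever the dataset.*

Padding our examples with zero outputs shows that the best constant lies in $[1/2,D_*]$. We have not determined it.

**Other initializations.** For one output, we can identify the zero-output initializations that have a positive critical distance.

**Proposition 9.** *Suppose $W_0^\top a_0=0$ and $a_0\ne0$. There is an $r>0$ such that $\|\theta_T-\theta_0\|\le r$ implies MLI for every dataset if and only if $W_0^\top W_0$ is a multiple of the identity.*

**Nonlinear activations.** On symmetric data, some nonlinear networks train like linear ones (Lyu et al., 2021; Zhang et al., 2025). Suppose that $\phi(z)-\phi(-z)=z$, as for GELU, SiLU and softplus. Suppose also that the dataset is invariant under $(\mathbf x,y)\mapsto(-\mathbf x,-y)$, and that the neurons come in opposite pairs $\pm(a_j,w_j)$.

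Each pair then computes $a_jw_j^\top\mathbf x$. Averaging over opposite data points, and using $\phi'(z)+\phi'(-z)=1$, shows that each neuron receives half the gradient it would receive in the linear network. The pairing is preserved by training and by interpolation. Theorem 1 and Corollary 5 therefore hold for these networks, with $\sigma$ and $D$ measured on one neuron from each pair and $E$ measured from the final loss.

## 5 Conclusion

For two-layer linear networks, the observation that short distances give monotonic interpolations has an exact form. Below $D_*\approx8.74$ initialization scales, no dataset produces a barrier. Beyond it, the worst barrier is explicit and eventually grows quadratically. Gradient flow alone creates such barriers when the data are ill-conditioned and the initialization scale is intermediate. The sharp constants are specific to one output, squared error and two layers. We make no claim about deeper networks or nonlinear networks on general data.

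## Appendix A. Theoretical Critical Distance Analysis

We first express $\kappa_i$ as an integral along the training trajectory. We then prove three lemmas about this integral and deduce the results of Section 3.

### A.1 Gradient flow as a product of boosts

Let $g=\Sigma(\beta^*-\beta)$ and $G(g)=\begin{pmatrix}0&g\\g^\top&0\end{pmatrix}$. Gradient flow is $\dot Z=ZG(g)$. The loss decreases, so $g$ is bounded and the solution exists for all time. For any initialization, $Z=Z_0\Lambda$, where $\dot\Lambda=\Lambda G(g)$ and $\Lambda(0)=I$. In blocks,
$$\Lambda=\begin{pmatrix}P&p\\q^\top&\gamma\end{pmatrix},\qquad \dot P=pg^\top,\quad\dot p=Pg,\quad\dot q=\gamma g,\quad\dot\gamma=\langle q,g\rangle. \tag{4}$$
With $J=\operatorname{diag}(I,-1)$ we have $GJ+JG=0$. Hence $\Lambda J\Lambda^\top=J$, and so also $\Lambda^\top J\Lambda=J$. This gives
$$\gamma^2=1+\|p\|^2=1+\|q\|^2,\qquad P^\top p=\gamma q,\qquad Pq=\gamma p,\qquad P^\top P=I+qq^\top . \tag{5}$$
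By continuity, $\gamma\ge1$.

Let $\lambda_+$ be the smallest positive eigenvalue of $\Sigma$. If $Z_0^\top Z_0\succeq\frac12\sigma^2I$, then $\|a\|^2\ge\frac12\sigma^2$ throughout, and
$$\dot{\mathcal L}\le-\|a\|^2\|g\|^2\le-\sigma^2\lambda_+(\mathcal L-\min\mathcal L). \tag{6}$$
Thus $g$ decays exponentially and $\Lambda$ converges.

Now let the initialization be orthogonal, and put $b=\beta^*/(2\sigma^2)$. By (5),
$$\beta=\sigma^2(P^\top p+\gamma q)=2\sigma^2\gamma q .$$
Since $q$ stays in the range of $\Sigma$, we have $\beta\to\beta^*$. Therefore $\gamma_\infty=c$, $q_\infty=b/c$ and $\|p_\infty\|=\|q_\infty\|=s$.

Change time by $d\tau=2\sigma^2\gamma^2dt$, and let primes denote derivatives in $\tau$. Put $h=1/\gamma$ and $v=q'$. Then
$$v=\Sigma(hb-q),\qquad h'=-h^3\langle q,v\rangle,\qquad\Lambda'=h\,\Lambda G(v). \tag{7}$$
The velocity $v$ decays exponentially in $\tau$, so the integrals along the trajectory below converge absolutely. The first equation gives $q_i=b_ix_{\lambda_i}$, where
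$$x_\lambda(\tau)=\int_0^\tau\lambda e^{-\lambda\delta}\,h(\tau-\delta)\,d\delta,\qquad x_\lambda'=\lambda(h-x_\lambda),\qquad 0\le x_\lambda\le\min(1,\lambda\tau). \tag{8}$$
We abbreviate $x_{\lambda_i}$ to $x_i$. Sums over $i$ run over active directions.

### A.2 An integral formula for $\kappa_i$

Let $u=p_\infty/s$, and define
$$\psi=h\langle p,u\rangle,\qquad\omega=P^\top u-\psi q .$$
By (7), $P'=hpv^\top$ and $p'=hPv$. Together with (5), these give
$$\omega'=-\psi'q,\qquad\psi'=h^2\langle\omega,v\rangle,\qquad\psi=\langle\omega,q\rangle. \tag{9}$$
The boundary values are $\psi(0)=0$, $\psi(\infty)=s/c$, $\omega(0)=u$ and $\omega(\infty)=q_\infty/(cs)$. Integrating the first identity in (9) yields
$$\omega(\tau)=\frac{q_\infty}{cs}+\int_\tau^\infty q\,d\psi,\qquad\text{that is,}\qquad\omega_i=b_iw_i,\quad w_i(\tau)=\frac1{c^2s}+\int_\tau^\infty x_i\,d\psi. \tag{10}$$

Since $W_0^\top a_T=\sigma^2p_\infty$ and $W_T^\top a_0=\sigma^2q_\infty$,
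$$\beta(\theta_\alpha)=\alpha^2\beta^*+\alpha(1-\alpha)\,\sigma^2(p_\infty+q_\infty).$$
Now $p_\infty=s\,\omega(0)$. Hence the inactive coordinates vanish, and (2) holds with
$$\kappa_i=\frac{(p_\infty+q_\infty)_i}{2b_i}=\frac12\left(\frac1c+\frac1{c^2}+s\int_0^\infty x_i\,d\psi\right). \tag{11}$$
Replacing the integral in (11) by
$$S:=\int_0^{s/c}\sqrt{1-z^2}\,dz=\frac12\Big(\frac s{c^2}+\arctan s\Big)$$
gives exactly $K(c)$. Our main task is therefore to prove $0\le\int x_i\,d\psi\le S$. We also note that $S\le s/c$, which implies
$$K(c)\le(c+1)/2. \tag{12}$$

### A.3 Three lemmas

**Lemma 10 (Order structure of the trajectory).**

1. *$h'<0$ on $(0,\infty)$.*
2. *For each $\lambda>0$ there is $\tau_\lambda\in(0,\infty]$ such that $x_\lambda'>0$ before $\tau_\lambda$ and $x_\lambda'<0$ after it.*
3. *For $r\ge\tau>0$,*
$$\langle q(r),v(\tau)\rangle\ge0\qquad\text{and}\qquad\langle q(r),q(\tau)\rangle\ge\frac{h(r)}{h(\tau)}\|q(\tau)\|^2 .$$

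*Proof.* Solving the linear equation for $h-x_\lambda$ gives
$$x_\lambda'(\tau)=\lambda e^{-\lambda\tau}F(\lambda,\tau),\qquad F(\lambda,\tau)=1+\int_0^\tau e^{\lambda r}h'(r)\,dr .$$
Suppose $h'<0$ on $(0,\tau)$. Then $F(\cdot,\tau)$ decreases strictly from $h(\tau)>0$ to $-\infty$, so it has a unique zero $\bar\lambda$. Since $q_iv_i=b_i^2x_ix_i'$,
$$q_i(\tau)v_i(\tau)\ \text{ has the sign of }\ \bar\lambda-\lambda_i. \tag{13}$$

Let $N=\langle q,v\rangle$. Near zero, $N=\tau\|\Sigma b\|^2+O(\tau^2)$. Suppose $N$ has a first positive zero $\tau$. Then (13) applies at $\tau$. Also $h'(\tau)=0$, so $v'(\tau)=-\Sigma v(\tau)$. Hence
$$N'(\tau)=\|v\|^2-\sum_i\lambda_iq_iv_i\ge\|v\|^2-\bar\lambda N=\|v\|^2 .$$
The equation for $q$ is smooth and autonomous, so $q$ does not reach an equilibrium in finite time. Thus $N'(\tau)>0$, which is impossible at a first zero. This proves part 1. Part 2 follows because $F(\lambda,\cdot)$ is strictly decreasing.

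By (13) and $N\ge0$, every nonnegative, nonincreasing function $U$ on $(0,\infty)$ satisfies
$$\sum_iU(\lambda_i)\,q_i(\tau)v_i(\tau)\ge U(\bar\lambda)N(\tau)\ge0. \tag{14}$$

For part 3, let $\delta=r-\tau$ and write
$$x_\lambda(r)=e^{-\lambda\delta}x_\lambda(\tau)+j_\lambda,\qquad j_\lambda=\int_0^\delta\lambda e^{-\lambda\xi}h(r-\xi)\,d\xi .$$
The function
$$U(\lambda)=e^{-\lambda\delta}+\frac{j_\lambda}{h(\tau)}=\frac1{h(\tau)}\int_0^\infty e^{-\xi}\,h\big(\max(\tau,r-\xi/\lambda)\big)\,d\xi$$
is positive and nonincreasing. Moreover,
$$x_\lambda(r)-U(\lambda)x_\lambda(\tau)=\frac{j_\lambda}{\lambda h(\tau)}\,x_\lambda'(\tau).$$
Set $\lambda=\lambda_i$, multiply by $b_i^2x_i'(\tau)$ and sum. The right side becomes nonnegative, so (14) gives the first inequality.

For the second, $j_\lambda\ge(1-e^{-\lambda\delta})h(r)$ and $h(r)\le h(\tau)$ imply
$$x_\lambda(r)\ge\frac{h(r)}{h(\tau)}\left(x_\lambda(\tau)+\frac{1-e^{-\lambda\delta}}\lambda\,x_\lambda'(\tau)\right).$$
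Multiply by $b_i^2x_i(\tau)$, sum, and apply (14) with $U(\lambda)=(1-e^{-\lambda\delta})/\lambda$. ∎

**Lemma 11 (Bounds on $\psi$).** *The function $\psi$ is nondecreasing, and*
$$(1-h^2)^{3/2}\le\psi\le(1-h^2)^{1/2}.$$

*Proof.* By (9) and (10),
$$\psi'(\tau)=h(\tau)^2\left[\frac{\langle q_\infty,v(\tau)\rangle}{cs}+\int_\tau^\infty\langle q(r),v(\tau)\rangle\,\psi'(r)\,dr\right].$$
By Lemma 10, both inner products lie in $[0,s\|v(\tau)\|]$. Therefore $M(\tau)=\int_\tau^\infty\max(-\psi',0)$ satisfies $-M'\le s\|v\|M$. Since $\|v\|$ is integrable and $M(\infty)=0$, Grönwall's inequality gives $M\equiv0$. So $\psi'\ge0$.

The upper bound is $\psi\le h\|p\|=\sqrt{1-h^2}$.

For the lower bound, put
$$A(\tau)=\frac1{c^2s}+\int_\tau^\infty h\,d\psi,\qquad\Psi=\psi+\gamma A .$$
Then $\Psi'=\gamma'A$ and $\Psi(\infty)=c/s\ge1$. Substituting (10) into $\psi=\langle\omega,q\rangle$ and using part 3 of Lemma 10 gives $\psi\ge\|q\|^2\gamma A$. Equivalently, $\Psi\ge\gamma^3A$.

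It follows that $\Psi'\le\Psi\gamma'/\gamma^3$. Hence $\Psi e^{h^2/2}$ is nonincreasing, and so it is at least $1$ everywhere. Finally,
$$\psi=\Psi-\gamma A\ge(1-h^2)\Psi\ge(1-h^2)e^{-h^2/2}\ge(1-h^2)^{3/2}.\qquad∎$$

A direction that is learned instantly has $x_\lambda=h$, and Lemma 11 gives $\int h\,d\psi\le S$. A slower direction lags behind the decreasing function $h$, and so can exceed it. The next lemma shows that lag cannot push the integral above $S$.

**Lemma 12 (Delay inequality).** *For every $\delta>0$,*
$$\int_\delta^\infty h(\tau-\delta)\,d\psi(\tau)\le S .$$

*Proof.* Let $Y(\tau)=\psi(\tau+\delta)-\psi(\tau)$. Let $H$ be either of the functions $h$ and $\sqrt{1-\psi^2}$. In both cases $H$ is nonincreasing, $H(0)=1$, $H\ge h$ and $\int H\,d\psi\le S$. Integration by parts gives
$$\int_\delta^\infty H(\tau-\delta)\,d\psi-\int_0^\infty H\,d\psi=\int_0^\infty H\,dY=-\psi(\delta)+\int_0^\infty Y\,(-dH).$$
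It therefore suffices to prove, for one of the two choices of $H$, that
$$\int_0^\infty Y\,(-dH)\le\psi(\delta). \tag{15}$$

*Case 1: $h(\delta)\le3/4$.* Take $H=\sqrt{1-\psi^2}$. Using $Y\le1-\psi$ and Lemma 11,
$$\int_0^\infty Y\,(-dH)\le\int_0^1\frac{(1-z)z}{\sqrt{1-z^2}}\,dz=1-\frac\pi4<\Big(\frac7{16}\Big)^{3/2}\le\psi(\delta).$$

*Case 2: $h(\delta)>3/4$.* Take $H=h$, and define
$$V=\sum_ib_i^2\,w_i\,\max(\gamma x_i',0).$$
By (9), $\psi'\le h^3V$.

The function $V$ is nonincreasing. Indeed, each $w_i$ is positive and nonincreasing. The factor $\gamma x_i'=\lambda_i(1-\gamma x_i)$ decreases before $\tau_{\lambda_i}$, where $\gamma$ and $x_i$ both increase, and it is negative afterwards. Consequently $Y(\tau)\le h(\tau)^3\int_0^\delta V$, and
$$\int_0^\infty Y\,(-dh)\le\frac14\int_0^\delta V. \tag{16}$$

Let $\bar x_i=\max_{[0,\delta]}x_i$. By Lemma 10, $\bar x_i=\int_0^\delta\max(x_i',0)$. We claim that $\bar x_i\le\gamma(\delta)x_i(\delta)$. If $\delta\le\tau_{\lambda_i}$, this holds because $\bar x_i=x_i(\delta)$. Otherwise it holds because $\bar x_i\le1$ and $x_i(\delta)\ge h(\delta)$. Also, (10) gives $w_i(0)\le w_i(\delta)+\bar x_i\psi(\delta)$.

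In the next display, functions on the right without an argument are evaluated at $\delta$. Using $\sum_ib_i^2w_ix_i=\psi$, we obtain
$$\int_0^\delta V\le\gamma\sum_ib_i^2\,w_i(0)\,\bar x_i\le\gamma^2\sum_ib_i^2\,(w_i+\gamma x_i\psi)\,x_i=\gamma^2\big(1+\gamma(\gamma^2-1)\big)\,\psi .$$
Since $\gamma(\delta)<4/3$, the factor multiplying $\psi$ is less than $880/243<4$. With (16), this proves (15). ∎

### A.4 Proofs of the results of Section 3

**Proof of Theorem 2.** By (5), $\|P_\infty\|_{\rm op}=c$. Therefore
$$D^2=\|P_\infty-I\|_F^2+2s^2+(c-1)^2\ge2s^2+2(c-1)^2=4c(c-1).$$
Equation (2) was proved in A.2. By (8), $x_\lambda$ is an average of delayed copies of $h$. Lemmas 11 and 12 and Tonelli's theorem then give $0\le\int x_\lambda\,d\psi\le S$. By (11), this proves the upper bound and the first lower bound in (3).

For the second lower bound, (8) and the monotonicity of $h$ give $x_\lambda\ge(1-e^{-\lambda\tau})h\ge h-e^{-\lambda\tau}$. Integrating by parts,
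$$\int_0^\infty x_\lambda\,d\psi\ge\int_0^\infty h\,d\psi-\int_0^\infty\lambda e^{-\lambda\tau}\psi\,d\tau. \tag{17}$$
We have $\psi\le\|q\|\le\tau\|\Sigma b\|$, so the last integral is at most $\|\Sigma b\|/\lambda$. By Lemma 11,
$$\int_0^\infty h\,d\psi\ge\int_0^{s/c}\sqrt{1-z^{2/3}}\,dz\ge\frac{3\pi}{16}-\frac1{c^3}.$$
Here the integral over $[0,1]$ equals $3\pi/16$. The omitted interval has length at most $1/c^2$, and the integrand on it is at most $1/c$. Substituting into (11) and using $s/c^3\le1/c^2$ completes the proof. ∎

**Proof of Proposition 3.** Take $b_1=\varepsilon$, $b_2=\sqrt{c^2s^2-\varepsilon^2}$ and $\lambda_2=1$, with all other directions inactive. Let $\varepsilon\to0$, and choose $\lambda_1$ so that
$$\nu_1=\frac{\lambda_1\varepsilon^2}{\lambda_1\varepsilon^2+b_2^2}\to\nu .$$
Then $\lambda_1\to\infty$. Each such pair $(\Sigma,\beta^*)$ is realized by two data points.

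By Lemma 10, $\int_0^\infty|v_j|\le2b_j$ for $j=1,2$. Put $\rho(\tau)=\int_0^\tau hv_2$. Grönwall's inequality applied to (7) gives
$$\Lambda(\tau)=\exp\big(\rho(\tau)G(e_2)\big)+O(\varepsilon),$$
uniformly in $\tau$ and $\lambda_1$.

Hence both $p$ and $q$ equal $(\sinh\rho)e_2+O(\varepsilon)$, which is $\|q\|e_2+O(\varepsilon)$ because $q_2\ge0$. At $\tau=\infty$, this gives $\kappa_2\to1/c$ and $D^2\to2s^2+2(c-1)^2=4c(c-1)$.

It also gives $\psi=\sqrt{1-h^2}+O(\varepsilon)$, and so $\int h\,d\psi\to S$. Finally, $\psi\le\|q\|\le\varepsilon+b_2\tau$. The last integral in (17), for $\lambda=\lambda_1$, is therefore at most $\varepsilon+b_2/\lambda_1\to0$. Thus $\kappa_1\to K(c)$. ∎

**Proof of Theorem 1.** For $s\le1$ we have $4K\le4+\pi/4<8$. For $s\ge1$,
$$4\,\frac{dK}{ds}=\arctan s-\frac s{c^2}\Big(\frac2c+\frac2{c^2}-1\Big)\ge\frac\pi4-\frac{\sqrt2}2>0 .$$
So $c_*$ is unique, and $B\circ K$ is continuous, nondecreasing, and positive exactly for $c>c_*$.

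By (2),
$$\frac{E(\alpha)}{E(0)}=\sum_i\nu_i\,e_{\kappa_i}(\alpha),\qquad e_\kappa(\alpha)=(1-\alpha)^2\big(1-(\kappa-1)\alpha\big)^2. \tag{18}$$
For $0\le\kappa\le2$, the function $e_\kappa$ is nonincreasing on $[0,1]$. For $\kappa>2$, it increases only between $\alpha=1/(\kappa-1)$ and $\alpha=\kappa/(2\kappa-2)$, where it rises from $0$ to $B(\kappa)$. Since $B$ is nondecreasing,
$$\frac\Delta{E(0)}\le\sum_i\nu_iB(\kappa_i)\le B(K(c)). \tag{19}$$
This proves (1).

If $D\le R$, then $c\le c_R:=(1+\sqrt{1+R^2})/2$ by Theorem 2, which gives the upper bound. Conversely, fix $1<c<c_R$ and apply Proposition 3 with $\nu=1$. Eventually $D\le R$, and $E/E(0)\to e_{K(c)}$ uniformly. Hence $\Delta/E(0)\to B(K(c))$. Letting $c\uparrow c_R$ gives equality. The same datasets show that (1) is optimal.

The asymptotic formula follows from $K(c)\sim\pi c/8$ and $B(\kappa)\sim\kappa^2/16$. ∎

**Proof of Corollary 4.** Put $\epsilon_i=\kappa_i-1$. Up to a common factor and an isometry, the tangent to the curve is $\mathbf 1+(1-2\alpha)\epsilon$, in the inner product with weights $\nu_i$. If $D<D_*$, then $|\epsilon_i|<1$ for all $i$. The Gauss length is then the angle $\vartheta$ between $\mathbf 1+\epsilon$ and $\mathbf 1-\epsilon$, and
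$$\cos\vartheta\ge\frac{1-\|\epsilon\|_\nu^2}{1+\|\epsilon\|_\nu^2}.$$
Thus $\vartheta\le2\arctan\|\epsilon\|_\nu<\pi/2$. By (3) and (12), $|\epsilon_i|\le\frac32(c-1)\le\frac38D^2$, which gives $\vartheta\le\frac34D^2$.

For optimality, use Proposition 3 with $\nu=1/2$ and $c$ near $1$. The limiting values are $\epsilon_1=-D^2/8+O(D^4)$ and $\epsilon_2=-D^2/4+O(D^4)$. They give $\vartheta=D^2/8+O(D^4)$. ∎

## Appendix B. Additional Theoretical Analysis

### B.1 Initialization scale and conditioning

**Proof of Corollary 5.** The claim for large $\sigma$ follows from (1). By (11),
$$0<\kappa_i\le\frac s{|b_i|}=\frac{\|\beta^*\|}{c\,|\beta_i^*|},$$
and $c\to\infty$ as $\sigma\to0$. This proves part 1.

For part 2, put $t=\nu\|\beta^*\|/\sigma^2\ge1600$. Since $cs\le s^2+\frac12$,
$$\nu s^2\ge\frac{t-1}2>\frac{784}{1600}\,t .$$
In particular, $s>28$. For active $i$ with $\lambda_i\ge\lambda$, (3) gives $\kappa_i\ge s\big(\frac{3\pi}{32}-\frac1{24}\big)\ge s/4$. Hence $\kappa_i-3\ge s/7$. By (18),
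$$\frac{E(1/2)}{E(0)}=\sum_i\nu_i\frac{(\kappa_i-3)^2}{16}\ge\frac{\nu s^2}{784}>\frac t{1600}.\qquad∎$$

**Proof of Corollary 6.** By (11),
$$\sum_i\nu_i\kappa_i^2=\frac{\|p_\infty+q_\infty\|_\Sigma^2}{4\|b\|_\Sigma^2}\le\frac\chi{c^2}.$$
By (12), the same sum is at most $c^2$. It is therefore at most $\sqrt\chi$. Now use (19) and $B(\kappa)\le\kappa^2/16$.

For the lower bound, take $\Sigma=\operatorname{diag}(1,1/\chi)$, $\beta^*=(1,\sqrt\chi)$ and $\sigma^2=9$. For large $\chi$, Corollary 5 with $\lambda=1$ and $\nu=1/2$ gives $E(1/2)/E(0)>\sqrt\chi/28800$. ∎

### B.2 Wide Gaussian networks

**Proof of Proposition 7.** The predictor is a block of $\Lambda^\top Q\Lambda$, where $Q=Z_0^\top Z_0$. So $\Lambda(t)$ depends on the initialization only through $Q$, and continuously. By (6), $\Lambda(t)\to\Lambda_\infty$ uniformly for $Q$ near $\sigma^2I$. Hence $\Lambda_\infty$ and the coefficients of the quartic polynomial $E$ are continuous in $Q$ there. The law of large numbers gives $Q\to\sigma^2I$, which proves the convergence in part 1.

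The polynomial $E$ is nonnegative on $\mathbb R$ and vanishes at $1$. So $(1-\alpha)^{-1}dE/d\alpha$ is a polynomial whose coefficients are continuous in $Q$. At $Q=\sigma^2I$ it equals
$$-2E(0)\sum_i\nu_i\big(1-\alpha+(2-\kappa_i)\alpha\big)\big(\kappa_i(1-\alpha)+(2-\kappa_i)\alpha\big).$$
If (1) is strict, then every $\kappa_i$ lies in $(0,2)$. This polynomial is then strictly negative on $[0,1]$, and it remains so for nearby $Q$.

For part 2, an independent copy $\tilde Z_0$ satisfies $\tilde Z_0^\top\tilde Z_0\to\sigma^2I$ and $\tilde Z_0^\top Z_T=\tilde Z_0^\top Z_0\Lambda_\infty\to0$ in probability. The interpolated predictor therefore converges uniformly to $\alpha^2\beta^*$. ∎

### B.3 Several outputs and other initializations

Whenever $\beta(\theta_0)=0$, expanding the product gives
$$\beta(\theta_\alpha)=\alpha\beta(\theta_T)-\alpha(1-\alpha)\Gamma,\qquad\Gamma=(W_T-W_0)^\top(A_T-A_0), \tag{20}$$
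where $A=a$ for one output.

**Proof of Proposition 8.** With $k$ outputs, $\beta,b,g,p,q$ are $d\times k$ matrices and $\gamma$ is $k\times k$. The computation of A.1 gives
$$\dot q=g\gamma^\top,\quad\dot\gamma=q^\top g,\quad\beta=2\sigma^2q\gamma,\quad\gamma^\top\gamma=I+p^\top p,\quad\gamma\gamma^\top=I+q^\top q .$$
Also $A^\top A=\sigma^2(2\gamma^\top\gamma-I)\succeq\sigma^2I$. As before, the flow converges and $q_\infty\gamma_\infty=b$.

Taking traces shows $\|p\|_F=\|q\|_F$, so $D\le\frac12$ implies $\|q_\infty\|_F^2\le\frac18$. Hence $\|b\|_F^2\le\frac18\cdot\frac98=\frac9{64}$.

Let a subscript $i$ denote a row, and define
$$\ell_i(t)=\int_0^t\|g_i\|,\qquad M(t)=1+\int_0^t\|\dot\gamma\|_{\rm op}.$$
Then $\|\gamma\|_{\rm op}\le M$ and $\|q_i\|\le M\ell_i$. So $\dot M\le M\sum_i\ell_i\dot\ell_i$, which gives $M^2\le\exp(\sum_i\ell_i^2)$.

The residual $r_i=b_i-q_i\gamma$ satisfies $g_i=2\sigma^2\lambda_ir_i$ and $\dot r_i=-g_i\gamma^\top\gamma-q_i\dot\gamma$. Since $\gamma^\top\gamma\succeq I$, almost everywhere
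$$\tfrac d{dt}\|r_i\|\le-\|g_i\|+\ell_iM\dot M .$$
Integrating gives $\ell_i\le\|b_i\|+\ell_i(M^2-1)/2$. As long as $M^2\le2$, we thus have $\ell_i\le2\|b_i\|$, and hence $M^2\le e^{9/16}<2$. By continuity, these bounds hold for all time.

It follows that $\|A\|_{\rm op}\le\sqrt3\sigma$. Column $i$ of $W$ has velocity $Ag_i^\top$, so it moves by at most $2\sqrt3\sigma\|b_i\|$. With $\|A_T-A_0\|_{\rm op}\le\sigma/2$, this gives $\|\Gamma_i\|\le\frac{\sqrt3}2\|\beta_i^*\|$ for every row. Therefore $\langle\beta^*+\Gamma,\beta^*-\Gamma\rangle_\Sigma\ge0$.

By (20),
$$\frac{dE}{d\alpha}=-(1-\alpha)\,\big\langle\beta^*+\alpha\Gamma,\ \beta^*+(2\alpha-1)\Gamma\big\rangle_\Sigma .$$
Both arguments are convex combinations of $\beta^*\pm\Gamma$, so the derivative is nonpositive. ∎

**Proof of Proposition 9.** Write $Q=W_0^\top W_0$ and $\sigma_2=\|a_0\|$.

*Sufficiency.* Suppose $Q=\sigma_1^2I$. Put $\sigma^2=(\sigma_1^2+\sigma_2^2)/2$ and $\mu=\sigma_1^2/(2\sigma^2)$. We still have $\beta=2\sigma^2\gamma q$, so $\Lambda$ is the same as in Appendix A. Equation (2) holds with
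$$\kappa_i=\mu\Big(\frac1{c^2}+s\int x_i\,d\psi\Big)+\frac{1-\mu}c\ \in(0,c].$$
Moreover,
$$\|\theta_T-\theta_0\|^2=\sigma_1^2\big(\|P_\infty-I\|_F^2+s^2\big)+\sigma_2^2\big(s^2+(c-1)^2\big)\ge4\sigma^2c(c-1).$$
A distance of at most $\sqrt8\,\sigma$ therefore forces $c\le2$, and MLI holds.

*Necessity.* If $Q$ is not a multiple of $I$, choose orthonormal input coordinates with $Q_{12}\neq0$. Take $\Sigma=\operatorname{diag}(1,\eta^5,0,\dots,0)$ and $\beta^*=\eta e_2$, and let $\eta\to0$. Then
$$\dot g=-\Sigma\Theta g,\qquad\Theta=\|a\|^2I+W^\top W,\qquad g(0)=\eta^6e_2 .$$
The initial value $\Theta^0=\sigma_2^2I+Q$ is positive definite. Define
$$\rho_0=-\Theta^0_{12}/\Theta^0_{11}\ne0,\qquad\zeta=\Theta^0_{22}+\rho_0\Theta^0_{12}>0 .$$

Let $t_1\le\infty$ be the first time at which $\int_0^t\|g\|$ reaches $2(1+|\rho_0|)\eta/\zeta$. Before $t_1$, we have $\Theta=\Theta^0+O(\eta)$. As long as $g_2>0$ and the ratio $\rho=g_1/g_2$ satisfies $|\rho|\le|\rho_0|+1$,
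$$\dot\rho=-\Theta^0_{11}(\rho-\rho_0)+O(\eta),\qquad\tfrac d{dt}\log g_2=-\eta^5(\Theta_{22}+\rho\,\Theta_{12}).$$
Integrating, we find, uniformly in $t$,
$$\rho=\rho_0\big(1-e^{-\Theta^0_{11}t}\big)+O(\eta),\qquad g_2=\eta^6\exp\big(-\eta^5(\zeta+O(\eta))\,t+O(\eta^5)\big).$$
For small $\eta$, these estimates show that both side conditions persist and that $t_1=\infty$. They also give
$$\int_0^\infty g_2=\eta/\zeta+O(\eta^2),\qquad\int_0^\infty|g_1-\rho_0g_2|=O(\eta^2).$$
In particular, the weights move a distance $O(\eta)$.

Put $\xi=(\eta/\zeta)(\rho_0e_1+e_2)$. Integrating (4) shows that $p_\infty$ and $q_\infty$ equal $\xi+O(\eta^2)$, and that
$$P_\infty-I=\tfrac12\xi\xi^\top+O(\eta^3),\qquad\gamma_\infty-1=\tfrac12\|\xi\|^2+O(\eta^3).$$
Therefore
$$\Gamma=(P_\infty-I)^\top Qp_\infty+\sigma_2^2(\gamma_\infty-1)q_\infty=\tfrac12(\xi^\top\Theta^0\xi)\,\xi+O(\eta^4).$$
So $|\Gamma_1|$ has exact order $\eta^3$. Since $\beta_1(\theta_T)=0$, (20) gives $E(1/2)\ge\Gamma_1^2/32$, which has order $\eta^6$. But $E(0)=\eta^7/2$. Hence MLI fails at arbitrarily short distances. ∎
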